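\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SV}{\v{S}tefankovi\v{c} and Vigoda}

\title{Linear Tests for Phylogenetic Mixtures:\\
Classification on Four States and Failure of Duality on Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\SV{} proved that a substitution model with an open multi-linear
parameterization either has a mixture distribution that arises on two
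tree topologies, or has a linear test that identifies the topology of
every mixture. Their hypothesis excludes most models with a common rate
matrix, and their theorem does not say which alternative occurs.
On at most four states, we prove this duality for every reversible model
whose rate matrices form a relatively open convex cone, and we determine
exactly which of these models have a linear test. The bound of four is
sharp: on any larger state space there is a rate matrix for which all
mixtures identify the topology but no linear test exists. For reversible
models closed under multiplication, on any number of states, we give a
necessary and sufficient condition for identifiability. We also exhibit
a four-state model, closed under multiplication, that has a linear test
but no linear topology invariant on four leaves.
\end{abstract}

\section{Introduction}

The sites of an alignment may share a tree topology while evolving with
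different branch lengths. The data then follow a mixture distribution.
When neither the branch lengths nor the number of components is
restricted, whether the mixture determines the topology depends only on
the substitution model. We ask for which models it does.

\SV{} \cite{SV} approached this question through a duality theorem. For
models whose transition matrices are multi-linear functions of parameters
in an open set, they showed that the topology is identifiable only if a
single linear inequality identifies it. Two issues remain. First, the
usual practice is to put one rate matrix on all edges, and the resulting
model almost never has such a parameterization when there are three or
more states. Second, the theorem gives no way to tell whether the
inequality exists, so models have been treated one at a time.

We settle both issues for reversible models of DNA given by linear
conditions on the rates. Multi-linearity is unnecessary for these models,
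and a test exists in exactly three situations, which can be read off from
the eigenvectors and eigenvalues. With five or more states the duality
itself can fail. For models closed under multiplication we prove the
statement that replaces it.

We first fix the setting. We then state the results and compare them with
earlier work.

\subsection{Background}

Let $\Omega$ be a set of $q\ge2$ states, and let $\pi$ be a fixed
positive distribution on $\Omega$. Throughout, every \emph{rate matrix}
is irreducible and reversible with respect to $\pi$. We absorb the time
along an edge into its rate matrix. A \emph{model} is thus a set
\[
\M=\{\exp(R): R\in\RR\},
\]
where $\RR$ is a nonempty set of rate matrices.

Trees are unrooted, binary and leaf-labeled. Let $\vec P$ assign a matrix
of $\M$ to each edge of a tree $T$. Draw the state of one vertex from
$\pi$ and propagate it along the edges using these matrices. We write
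$\mu_{T,\vec P}$ for the distribution of the states at the leaves.

\begin{definition}
A model is \emph{linear} if $\RR$ is closed under addition and under
multiplication by positive scalars, and is open in its linear span $\LL$.
\end{definition}

The smallest linear models are the \emph{common rate models}
\[
\M_R=\{\exp(sR):s>0\}.
\]
The general time-reversible model with positive rates is linear. So is
each of its submodels defined by homogeneous linear equations and strict
homogeneous linear inequalities in the rates. These include the
Jukes--Cantor model, Kimura's models K2 and K3, and the F81, F84, HKY and
Tamura--Nei models. A rate matrix is \emph{equal-input} if
$R(x,y)=\lambda\pi(y)$ for some $\lambda>0$ and all $x\ne y$.

Matrices act on functions $g:\Omega\to\real$, viewed as column vectors,
and functions are multiplied pointwise. We set
\[
\E[g]=\sum_x\pi(x)g(x),\qquad \ip gh=\E[gh],\qquad W=\{g:\E[g]=0\}.
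\]
Reversible matrices are self-adjoint for this inner product.

\subsection{Mixture Models}

A \emph{mixture} on $T$ is a finite convex combination of distributions
$\mu_{T,\vec P}$. It is \emph{non-identifiable} if it is also a mixture
on a different tree. As in \cite{SV}, the trees on four leaves are
\[
T_1=14|23,\qquad T_2=13|24,\qquad T_3=12|34,
\]
and $C_j$ is the set of mixtures on $T_j$. A \emph{linear test} is a
vector $t\in\real^{\Omega^4}$ with $t^T\mu>0$ for all $\mu\in C_2$ and
$t^T\mu<0$ for all $\mu\in C_3$.

The duality theorem of \cite{SV} assumes that $\M$ is the image of an
open subset of $\real^m$ under a map whose entries are multi-linear
polynomials. It concludes that $\M$ has either a non-identifiable mixture
or a linear test. The proof uses the fact that on such a set a
non-negative affine function vanishes either everywhere or nowhere. This
is false for $\M_R$ as soon as $R$ has two distinct non-zero eigenvalues
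$-\lambda,-\lambda'$, since the strictly convex curve
$(e^{-\lambda s},e^{-\lambda's})$ has supporting tangent lines.

\subsection{Duality Theorem and Classification on Four States}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\M$ be a linear model on at most four states. Then $\M$ has either a
non-identifiable mixture or a linear test, and not both.

It has a linear test if and only if its matrices commute and at least one
of the following conditions holds. In each condition the functions are
non-zero, pairwise orthogonal, common eigenvectors of $\M$ in $W$.
\begin{itemize}
\item[\rm(A)] There are $f,g$ that have the same eigenvalue under each
$P\in\M$.
\item[\rm(B)] There are $f,g$ with $fg=0$.
\item[\rm(C)] There are $f,g,h$ such that, for each $P\in\M$,
\[
\ip{f^2}{P(gh)}\ \ge\ 0\ \ge\ \ip{fg}{P(fh)}
\]
and at least one of the two inequalities is strict.
\end{itemize}
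\end{theorem}

The tests are given explicitly in \eqref{eq:testA} and \eqref{eq:testC}.
Condition (B) describes the submodels of the Tamura--Nei model. The
inequalities in (C) reduce to the equation $\E[f^2gh]=0$ and at most four
linear inequalities in the eigenvalues of the rate matrices; see
Section~\ref{sec:check}.

The restriction to four states cannot be relaxed, even for common rate
models.

\begin{theorem}\label{thm:five}
For every $q\ge5$ there are a distribution $\pi$ on $q$ states and a rate
matrix $R$, with all rates positive, such that $\M_R$ has neither a
non-identifiable mixture nor a linear test.
\end{theorem}

\subsection{A Criterion for Any Number of States}\label{sec:introgen}

Suppose that $\M$ is closed under multiplication. A product of two
self-adjoint matrices is self-adjoint only if they commute. Hence $\M$
has an orthogonal basis of common eigenvectors
$f_0=\one,f_1,\dots,f_{q-1}$. For an \emph{index}
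$a\in\{0,\dots,q-1\}^4$, put
$t_a=f_{a_1}\otimes f_{a_2}\otimes f_{a_3}\otimes f_{a_4}$ and
$a'=(a_4,a_2,a_3,a_1)$, and let
\[
\varphi_a(P)=\ip{f_{a_1}f_{a_3}}{P(f_{a_2}f_{a_4})},\qquad
\psi_a(P)=\ip{f_{a_1}f_{a_2}}{P(f_{a_3}f_{a_4})}.
\]

\begin{definition}
The index $a$ \emph{separates} a set $Z\subseteq\M$ if $\varphi_a$ and
$\psi_a$ are not both identically zero on $Z$, and there is a sign
$\epsilon=\pm1$ with $\epsilon\varphi_a\ge0\ge\epsilon\psi_a$ on $Z$.
\end{definition}

A \emph{lexicographic test} is a list of vectors $\tau_1,\dots,\tau_m$
such that the first non-zero term of $\tau_1^T\mu,\dots,\tau_m^T\mu$
exists and is positive for $\mu\in C_2$, and exists and is negative for
$\mu\in C_3$.

\begin{theorem}\label{thm:closed}
Let $\M$ be a model on any number of states that is closed under
multiplication. If {\rm(A)} holds, then $\M$ has a linear test. If
{\rm(A)} fails, then exactly one of the following holds.
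\begin{itemize}
\item Some nonempty $Z\subseteq\M$ is separated by no index, and $\M$ has
a non-identifiable mixture.
\item Every nonempty $Z\subseteq\M$ is separated by some index, $\M$ has
no non-identifiable mixture, and there is a lexicographic test consisting
of at most $q^4$ vectors of the form $\pm(t_a-t_{a'})$.
\end{itemize}
\end{theorem}

Disjoint convex sets can always be separated lexicographically (see
\cite{MLS}). The content of Theorem~\ref{thm:closed} is that the vectors
come from an explicit finite list, and that identifiability depends only
on the signs of finitely many linear functions of one transition matrix.

\subsection{Consequences and Previous Work}

\begin{theorem}\label{thm:examples}\hfil
\begin{enumerate}
\item A linear model on three states has a linear test if and only if its
rate matrices are equal-input.
\item Consider a linear model on four states that allows an equal-input
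rate matrix. It has a linear test if and only if it satisfies {\rm(A)}
or is a submodel of the Tamura--Nei model for some pairing of the states.
\item Let $R$ be the K3 rate matrix with rates $\alpha,\beta,\gamma>0$.
If two rates are equal, $\M_R$ has a linear test. Otherwise it has a
non-identifiable mixture.
\item For every $q$ and $\pi$, and Lebesgue-almost every rate matrix $R$,
the model $\M_R$ has a non-identifiable mixture.
\item There is a four-state rate matrix $R$ such that $\M_R$ has a linear
test, although every linear form vanishing on one of $C_1,C_2,C_3$
vanishes on all three.
\end{enumerate}
\end{theorem}

\SV{} \cite{SV} proved non-identifiability for almost every K3 rate
matrix by means of a Wronskian computation. Part~3 determines the
exceptional set. They also found tests without linear invariants by
restricting the range of the mutation probabilities, and noted that they
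had no such example among the usual models closed under multiplication.
Part~5 gives an example that is closed under multiplication and allows
all branch lengths. Applications of their duality theorem appear in
\cite{SV2}.

Non-identifiable mixtures go back to Steel, Sz\'ekely and Hendy
\cite{SSH}. Their structure for two states was studied by Matsen and Steel
\cite{MS} and by Matsen, Mossel and Steel \cite{MMS}. Identifiability
results for much more general models are known when the number of
components is bounded \cite{AR,ARS,MR,RS}. We impose no such bound.

The closest work on the positive side concerns linear invariants. The
test for (B) is Lake's \cite{Lake}, and the test for (A) is a
determinantal variation on it. Fu and Li \cite{FL} studied which
semigroups of nucleotide substitution matrices have linear invariants.
Linear topology invariants for non-uniform $\pi$ were obtained by
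Casanellas and Steel \cite{CS} for equal-input models, and by Casanellas,
Homs Pons and Torres \cite{CHT} for the Tamura--Nei model; see also
\cite{CGHKP}. We claim no novelty for the identifiability of those models.
The new parts of Theorem~\ref{thm:main} are the duality without
multi-linearity, the family (C), and the completeness of the list. By
Part~5 above, a classification of linear invariants would not give this
list.

We use the eigenvector coordinates $t_a$ of \cite{CHT}, which extend the
Fourier coordinates of Evans and Speed \cite{ES}. From \cite{SV} we take
two devices: contracting the internal edge, and antisymmetrizing a vector
under the exchange of leaves $1$ and $4$.

The hypotheses of Theorem~\ref{thm:main} and of the duality theorem of
\cite{SV} are incomparable, since the latter allows larger state spaces
and restricted branch lengths. We do not classify non-commuting models on
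five or more states.

\subsection{Outline of Paper}

Section~\ref{sec:prelim} collects standard facts.
Theorem~\ref{thm:closed} is proved in Section~\ref{sec:closed}.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:comm} for commuting
matrices and completed in Section~\ref{sec:noncomm}. We derive
Theorem~\ref{thm:examples} in Section~\ref{sec:examples}, and construct
the models of Theorem~\ref{thm:five} in Section~\ref{sec:five}.

\section{Preliminaries}\label{sec:prelim}

Every $P\in\M$ has positive entries, fixes $\one$, and has all its
eigenvalues on $W$ in $(0,1)$. The matrices $R$ and $\exp(R)$ have the
same eigenspaces. Thus the matrices of $\M$ commute if and only if those
of $\RR$ do. A linear model with commuting matrices is therefore closed
under multiplication.

On a four-leaf tree, let $P_i$ be the matrix on the edge at leaf $i$ and
$P_5$ the matrix on the internal edge. Define
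\begin{align*}
\Phi_1(P;g_1,\dots,g_4)&=\ip{g_1g_4}{P(g_2g_3)},\\
\Phi_2(P;g_1,\dots,g_4)&=\ip{g_1g_3}{P(g_2g_4)},\\
\Phi_3(P;g_1,\dots,g_4)&=\ip{g_1g_2}{P(g_3g_4)}.
\end{align*}
At $P=I$ all three equal $\E[g_1g_2g_3g_4]$. Conditioning on the states of
the two internal vertices gives
\begin{equation}\label{eq:basic}
(g_1\otimes\dots\otimes g_4)^T\mu_{T_j,\vec P}
=\Phi_j(P_5;P_1g_1,\dots,P_4g_4).
\end{equation}
We use \eqref{eq:basic} to define $\mu_{T_j,\vec P}$ for arbitrary
self-adjoint $P_1,\dots,P_5$. It is linear in each of them.

\begin{observation}\label{obs:quartets}
A model closed under multiplication has a non-identifiable mixture, on
some number of leaves, if and only if $C_2\cap C_3\ne\emptyset$.
\end{observation}

Indeed, two distinct binary trees induce distinct trees on some four
leaves \cite{BD}. Multiplying matrices along paths shows that the marginal
of a mixture on those leaves is a mixture on the induced tree.

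For nonempty $Z\subseteq\M$, let $C_j(Z)$ be the convex hull of the
distributions $\mu_{T_j,\vec P}$ with $P_1,\dots,P_4\in\M$ and $P_5\in Z$.

\begin{lemma}\label{lem:weak}
If $C_2(Z)\cap C_3(Z)=\emptyset$, then there is a vector $t$ such that
$t^T\mu\ge0$ on $C_2(Z)$, $t^T\mu\le0$ on $C_3(Z)$, and $t^T\mu$ is not
identically zero on $C_2(Z)\cup C_3(Z)$.
\end{lemma}

\begin{proof}
Two nonempty convex sets with disjoint relative interiors are separated
by a hyperplane that does not contain both of them
\cite[Theorem~11.3]{Rock}. The coordinates of $\mu$ sum to $1$, so the
constant term of the hyperplane can be absorbed into $t$.
\end{proof}

Finally, a non-trivial linear combination of $m$ functions
$e^{-\lambda s}$, with distinct real $\lambda$, has at most $m-1$ real
zeros counted with multiplicity. This follows by induction from Rolle's
theorem. In particular, these functions are linearly independent on any
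interval.

\section{Models Closed under Multiplication}\label{sec:closed}

In this section we prove Theorem~\ref{thm:closed}.

\subsection{A linear test from a repeated eigenvalue}

\begin{lemma}\label{lem:A}
Suppose that {\rm(A)} holds, and let $\omega(x,y)=f(x)g(y)-g(x)f(y)$. Then
\begin{equation}\label{eq:testA}
t(x_1,x_2,x_3,x_4)=\omega(x_1,x_4)\,\omega(x_3,x_2)
\end{equation}
is a linear test.
\end{lemma}

\begin{proof}
In each variable, $t$ lies in the span of $f$ and $g$. Each $P_i$ acts on
this span as a scalar $\theta_i>0$. Let $x$ be the state of the internal
vertex adjacent to leaf $1$, and let $y$ be the state of the other
internal vertex. The conditional expectation of $t$ is
$\theta_1\theta_2\theta_3\theta_4$ times
\[
t(x,y,x,y)=\omega(x,y)^2\ \text{ on }T_2,\qquad
t(x,x,y,y)=-\omega(x,y)^2\ \text{ on }T_3.
\]
Every pair $(x,y)$ has positive probability, and $\omega\ne0$ because $f$
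and $g$ are linearly independent.
\end{proof}

\subsection{Reduction to a single index}

Now let $\M$ be closed under multiplication and suppose that (A) fails.
Write $Pf_k=\chi_k(P)f_k$. The positive functions
$\chi_0,\dots,\chi_{q-1}$ on $\M$ are pairwise distinct. Put
$m_a=\prod_{i=1}^4\chi_{a_i}(P_i)>0$. By \eqref{eq:basic},
\begin{equation}\label{eq:coord}
t_a^T\mu_{T_2,\vec P}=m_a\,\varphi_a(P_5),\qquad
t_a^T\mu_{T_3,\vec P}=m_a\,\psi_a(P_5).
\end{equation}
By making the four pendant edges long, one after another, we can isolate
one term of any separating hyperplane.

\begin{lemma}\label{lem:leading}
If $Z\subseteq\M$ is nonempty and $C_2(Z)\cap C_3(Z)=\emptyset$, then some
index separates $Z$.
\end{lemma}

\begin{proof}
Choose $A_1,\dots,A_r\in\M$ such that any two of the $\chi_k$ differ on
one of them. For $k\ne l$, the value of $\log(\chi_k/\chi_l)$ at
$A_1^{n_1}\cdots A_r^{n_r}$ is a non-zero linear form in
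$(n_1,\dots,n_r)$. Some vector of positive integers avoids the zeros of
all these forms. Thus $\M$ contains a matrix $A$ with distinct eigenvalues
$\theta_k=\chi_k(A)$. Number the eigenvectors so that
$1=\theta_0>\theta_1>\dots>\theta_{q-1}>0$.

Let $t=\sum_b\sigma_bt_b$ be given by Lemma~\ref{lem:weak}. Let $J$ be the
set of indices $b$ such that $\sigma_b\ne0$ and $\varphi_b,\psi_b$ do not
both vanish identically on $Z$. By \eqref{eq:coord} and the last assertion
of Lemma~\ref{lem:weak}, $J$ is nonempty. Placing $A^{n_i}$ on the edge at
leaf $i$, we obtain
\[
\sum_{b\in J}\sigma_b\,\varphi_b(P)\prod_{i=1}^4\theta_{b_i}^{n_i}
\ \ge\ 0\ \ge\
\sum_{b\in J}\sigma_b\,\psi_b(P)\prod_{i=1}^4\theta_{b_i}^{n_i}
\]
for all $P\in Z$ and all positive integers $n_1,\dots,n_4$.

Let $a$ be the lexicographically least element of $J$. Divide by
$\theta_{a_1}^{n_1}$ and let $n_1\to\infty$. Only the terms with $b_1=a_1$
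remain. Repeat this for $n_2$, $n_3$ and $n_4$. The result is
$\sigma_a\varphi_a(P)\ge0\ge\sigma_a\psi_a(P)$ for all $P\in Z$. Since
$a\in J$, the index $a$ separates $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
By Lemma~\ref{lem:A} we may assume that (A) fails. If no index separates
some nonempty $Z$, then $C_2(Z)$ meets $C_3(Z)$ by
Lemma~\ref{lem:leading}, which gives a non-identifiable mixture.

Suppose instead that every nonempty subset is separated. Set $Z_0=\M$.
While $Z_{k-1}\neq\emptyset$, choose an index $a$ that separates it, with
sign $\epsilon$, and put
\[
\tau_k=\epsilon\,(t_a-t_{a'}),\qquad
Z_k=\{P\in Z_{k-1}:\varphi_a(P)=\psi_a(P)=0\}.
\]
The index $a$ separates no subset of $Z_k$, so no index is chosen twice.
Hence $Z_m=\emptyset$ for some $m\le q^4$.

We have $\varphi_{a'}=\psi_a$ and $\psi_{a'}=\varphi_a$. Therefore
\begin{align*}
\tau_k^T\mu_{T_2,\vec P}&=m_a\,\epsilon\varphi_a(P_5)-m_{a'}\,\epsilon\psi_a(P_5),\\
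\tau_k^T\mu_{T_3,\vec P}&=m_a\,\epsilon\psi_a(P_5)-m_{a'}\,\epsilon\varphi_a(P_5).
\end{align*}
Both quantities are zero if $P_5\in Z_k$. If
$P_5\in Z_{k-1}\setminus Z_k$, the first is positive and the second is
negative.

Given a mixture $\mu$ on $T_2$ or $T_3$, let $k$ be least such that some
component of positive weight has $P_5\notin Z_k$. Then $\tau_l^T\mu=0$ for
$l<k$, while $\tau_k^T\mu$ is positive on $T_2$ and negative on $T_3$.
Thus $\tau_1,\dots,\tau_m$ is a lexicographic test. By
Observation~\ref{obs:quartets} there is no non-identifiable mixture.
\end{proof}

\subsection{Indices that cannot separate}

Let $E_a=\E[f_{a_1}f_{a_2}f_{a_3}f_{a_4}]=\varphi_a(I)=\psi_a(I)$.

\begin{lemma}\label{lem:trivial}
Let $P$ be any matrix that is diagonal in the basis $(f_k)$.
\begin{enumerate}
\item[\rm(i)] If $a_1=a_4$ or $a_2=a_3$, then $\varphi_a(P)=\psi_a(P)$.
This applies whenever an entry occurs at least three times in $a$.
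\item[\rm(ii)] If $E_a=0$ and some entry of $a$ is $0$, then
$\Phi_j(P;f_{a_1},\dots,f_{a_4})=0$ for $j=1,2,3$.
\end{enumerate}
Consequently, if $a$ separates a set whose closure contains $I$, then
$E_a=0$, no entry of $a$ is $0$, $a_1\ne a_4$, and $a_2\ne a_3$.
\end{lemma}

\begin{proof}
Part (i) follows from self-adjointness. In (ii), each $\Phi_j$ has the
form $\ip{Pf_k}{f_lf_n}$, which is an eigenvalue of $P$ times $E_a$. For
the last assertion, let $P\to I$ in
$\epsilon\varphi_a(P)\ge0\ge\epsilon\psi_a(P)$ to get $E_a=0$, and note
that an index with $\varphi_a=\psi_a$ separates no set.
\end{proof}

\section{Commuting Models on Four States}\label{sec:comm}

\subsection{Duality and classification}

\begin{proposition}\label{pro:comm}
Let $\M$ be a linear model with commuting matrices on $q\le4$ states. If
{\rm(A)}, {\rm(B)} or {\rm(C)} holds, then $\M$ has a linear test.
Otherwise $C_2\cap C_3\ne\emptyset$.
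\end{proposition}

\begin{proof}
Lemma~\ref{lem:A} covers (A). Under (C), let
\begin{equation}\label{eq:testC}
t=f\otimes g\otimes f\otimes h-h\otimes g\otimes f\otimes f.
\end{equation}
By \eqref{eq:basic} there are $m,m'>0$, depending on $P_1,\dots,P_4$, with
\begin{align*}
t^T\mu_{T_2,\vec P}&=m\ip{f^2}{P_5(gh)}-m'\ip{fg}{P_5(fh)}>0,\\
t^T\mu_{T_3,\vec P}&=m\ip{fg}{P_5(fh)}-m'\ip{f^2}{P_5(gh)}<0.
\end{align*}
Under (B) the same computation applies with $h=g$, since $fg=0$ and
$\ip{f^2}{P_5(g^2)}>0$.

Now assume that (A) and (B) fail and that $C_2\cap C_3=\emptyset$. We
prove (C) in three steps.

\medskip\noindent\emph{Step 1: the form of a separating index.}
Suppose that $a$ separates a set whose closure contains $I$. By
Lemma~\ref{lem:trivial}, $\{a_1,a_4\}$ and $\{a_2,a_3\}$ are two-element
subsets of $\{1,\dots,q-1\}$. Since $q\le4$ they intersect, so we can
write them as $\{i,j\}$ and $\{i,k\}$. If $j=k$, then
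$0=E_a=\E[f_i^2f_j^2]$, which gives (B). Hence $i,j,k$ are distinct and
$q=4$. With $(f,g,h)=(f_i,f_j,f_k)$, the functions $\varphi_a,\psi_a$ are,
in some order,
\begin{equation}\label{eq:pair}
\ip{f^2}{P(gh)}\qquad\text{and}\qquad\ip{fg}{P(fh)},
\end{equation}
and $\E[f^2gh]=0$. The products $gh$ and $fh$ lie in $W$. So each function
in \eqref{eq:pair} is a linear combination of $\chi_1,\chi_2,\chi_3$ whose
coefficients sum to zero.

\medskip\noindent\emph{Step 2: no $R\in\RR$ is equal-input.}
A rate matrix is equal-input exactly when it acts on $W$ as a scalar. For
such an $R$ we have $\chi_1=\chi_2=\chi_3$ on $\M_R$ if $q=4$. By Step~1,
no index would separate $\M_R$. This contradicts Lemma~\ref{lem:leading}.

\medskip\noindent\emph{Step 3: strictness.}
By Lemma~\ref{lem:leading} some index separates $\M$. Take $f,g,h$ as in
Step~1. After replacing $h$ by $-h$ if necessary, the weak inequalities in
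(C) hold on $\M$. It remains to show that
\[
F(P)=\ip{f^2}{P(gh)}-\ip{fg}{P(fh)}
\]
has no zero on $\M$. We know that $F\ge0$ on $\M$ and that $F$ is not
identically zero. Write $Rf_l=-\lambda_l(R)f_l$. Since (A) fails,
$\lambda_1,\lambda_2,\lambda_3$ are distinct linear forms on $\LL$. By
Step~1,
\[
F(\exp R)=\sum_{l=1}^3c_le^{-\lambda_l(R)},\qquad
c_1+c_2+c_3=0,\quad c\ne0.
\]

Suppose that $F(\exp R)=0$ for some $R\in\RR$. The function
$s\mapsto F(\exp(sR))$ is non-negative for $s>0$, so its zero at $s=1$ has
multiplicity at least two. It also vanishes at $s=0$. It involves at most
three exponentials, and hence it vanishes identically.

As $c\ne0$, the three numbers $\lambda_l(R)$ cannot be distinct. By
Step~2 they are not all equal. So we may assume
$\lambda_1(R)=\lambda_2(R)\ne\lambda_3(R)$. Then $c_3=0$ and
$c_2=-c_1\ne0$, that is, $F=c_1(\chi_1-\chi_2)$. The non-zero linear form
$\lambda_1-\lambda_2$ vanishes at the point $R$ of the open set
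$\RR\subseteq\LL$, so it takes both signs on $\RR$. Then $F$ takes both
signs on $\M$, a contradiction.
\end{proof}

\subsection{Checking condition (C)}\label{sec:check}

For a linear model, (C) forces $\E[f^2gh]=0$, as we see by letting
$P\to I$. Along a ray $P=\exp(sR)$, each function in \eqref{eq:pair} then
has the form treated in the next lemma.

\begin{lemma}
Let $G(s)=\sum_{l=1}^3c_le^{-\lambda_ls}$, where $c_1+c_2+c_3=0$. If at
most one $c_l$ is negative, then $G\ge0$ on $(0,\infty)$ if and only if
$\sum_lc_l\lambda_l\le0$. If $c_2,c_3<0$, then $G\ge0$ on $(0,\infty)$ if
and only if $\lambda_1\le\min(\lambda_2,\lambda_3)$.
\end{lemma}

\begin{proof}
In the first case, necessity follows from $G(0)=0$ and
$G'(0)=-\sum_lc_l\lambda_l$. For sufficiency we may assume $c_3=-1$ and
$c_1,c_2\ge0$. By convexity,
\[
c_1e^{-\lambda_1s}+c_2e^{-\lambda_2s}
\ge e^{-(c_1\lambda_1+c_2\lambda_2)s}\ge e^{-\lambda_3s}.
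\]
In the second case, let $s\to\infty$ for necessity. For sufficiency, write
$G(s)=\sum_{l=2}^3|c_l|(e^{-\lambda_1s}-e^{-\lambda_ls})$.
\end{proof}

Thus the weak inequalities in (C) are equivalent to $\E[f^2gh]=0$ together
with at most four linear inequalities on $\RR$. Suppose that they hold and
that (A) fails. By the argument of Step~3, (C) then holds exactly when the
functions \eqref{eq:pair} are not both identically zero and $\RR$ contains
no equal-input matrix.

\section{Non-identifiability in Non-commuting Models}\label{sec:noncomm}

\begin{proposition}\label{pro:noncomm}
If $\M$ is a linear model on $q\le4$ states whose matrices do not all
commute, then $C_2\cap C_3\ne\emptyset$.
\end{proposition}

Choose $R,R'\in\RR$ that do not commute. It suffices to find a
non-identifiable mixture in a submodel, so for the rest of this section we
take $\RR=\{sR+s'R':s,s'>0\}$. We will show that a separating hyperplane
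must give the same value to $\mu_{T_2,\vec P}$ and $\mu_{T_3,\vec P}$.

\subsection{The span of the transition matrices}

Let $V$ be the linear span of $\M$. A linear form that vanishes on $\M$
vanishes on $\exp(\LL)$, by analyticity. So $V$ contains $\exp(sB)$ for
all $B\in\LL$ and $s\in\real$. By the linear independence of exponentials,
$V$ contains every spectral projection of every $B\in\LL$.

Write $[g]$ for the operator $h\mapsto\ip gh\,g$. For a subspace $S$, let
$I_S$ be the orthogonal projection onto $S$, and let $\Sym(S)$ be the
space of self-adjoint operators with range in $S$. By the previous
paragraph, $V$ contains $\LL$, $[\one]$ and $I_W$.

Call $S$ \emph{good} if it is spanned by the values of a real-analytic
curve $g(u)$, defined on an open interval, with $[g(u)]\in V$ for all $u$.
If $\Sym(S)\subseteq V$, then $S$ is good, since it is spanned by a
polynomial curve. In particular $\real\one$ is good.

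\begin{lemma}\label{lem:decomp}
Either $W$ is good, or $q=4$ and there is an orthogonal decomposition
$W=\real f\oplus U$ into good subspaces invariant under $\M$.
\end{lemma}

\begin{proof}
Since $R$ and $R'$ do not commute, $\dim W\ge2$ and $R,R',I_W$ are
linearly independent. If $\dim W=2$ they span $\Sym(W)$, so $W$ is good.
Let $\dim W=3$.

Suppose first that $R$ and $R'$ have a common eigenvector $f\in W$, and
let $U$ be its orthogonal complement in $W$. The restrictions of $R,R',I$
to $U$ are linearly independent. Let $\theta(B)$ be the eigenvalue of
$B\in\LL$ on $f$. The restrictions of the operators $B-\theta(B)I$ to $U$
form a two-dimensional space of symmetric $2\times2$ matrices. This space
contains a non-zero matrix of trace zero, and such a matrix is invertible.
For the corresponding $B$, the eigenvalue $\theta(B)$ is simple on $W$.
Hence $[f]\in V$. Subtracting multiples of $[f]$ from $R,R',I_W$ gives
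$\Sym(U)\subseteq V$. So $\real f$ and $U$ are good.

Now suppose that there is no common eigenvector in $W$. The matrix $R$ is
not scalar on $W$, so it has a simple non-zero eigenvalue. By the implicit
function theorem this continues, for $u$ near $0$, to a simple eigenvalue
of $R+uR'$ with an analytic eigenvector $g(u)\in W$. We have
$[g(u)]\in V$. If the curve spans $W$ we are done. It cannot span a line,
as that line would consist of common eigenvectors.

So assume that it spans a plane $U$, with unit normal $n\in W$. The curve
takes infinitely many directions in $U$, and any three of them give a
basis of $\Sym(U)$. Thus $\Sym(U)\subseteq V$ and $[n]=I_W-I_U\in V$. Put
$b=I_URn$ and $b'=I_UR'n$. Then
\[
0=\ip{n}{(R+uR')g(u)}=\ip{b+ub'}{g(u)}.
\]
If $b=b'=0$, then $n$ is a common eigenvector. If $b$ and $b'$ span a
line, then by continuity every $g(u)$ is orthogonal to that line, so the
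curve does not span $U$. Hence $b,b'$ is a basis of $U$. It follows that
$R$, $R'$, $[n]$ and $\Sym(U)$ span the six-dimensional space $\Sym(W)$.
So $W$ is good.
\end{proof}

\subsection{Vanishing fourth moments}

Fix the decomposition $\real^\Omega=\real\one\oplus W$ or
$\real^\Omega=\real\one\oplus\real f\oplus U$ given by
Lemma~\ref{lem:decomp}. All its summands are good and invariant under
$\M$.

\begin{lemma}\label{lem:blocks}
Let $S_1,\dots,S_4$ be summands, not necessarily distinct, such that
$\E[g_1g_2g_3g_4]=0$ on $S_1\times\dots\times S_4$. Then
$\Phi_2(P;\cdot)=\Phi_3(P;\cdot)$ on $S_1\times\dots\times S_4$ for every
$P\in\M$.
\end{lemma}

\begin{proof}
Suppose that some $g_i$ is constant. By self-adjointness, $\Phi_j$ is
obtained from $\E[g_1g_2g_3g_4]$ by applying $P$ to the function paired
with $g_i$. The summands are invariant, so $\Phi_j=0$.

The four summands cannot all coincide, because $\E[g^4]>0$ for $g\ne0$. In
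the remaining cases $q=4$, some number $k\in\{1,2,3\}$ of the summands
equal $\real f$, and the others equal $U$. We use repeatedly that a
non-zero element of $W$ has at least two states in its support.

If $k=3$, then on arguments $f,f,f,g$, in any order, both forms equal
$\ip{f^2}{P(fg)}$.

If $k=2$, then $\E[f^2g^2]=0$ for all $g\in U$. So $U$ consists of
mean-zero functions supported on the at most two zeros of $f$. This
contradicts $\dim U=2$.

Let $k=1$. The hypothesis says that the space $fU=\{fg:g\in U\}$ is
orthogonal to all products of two elements of $U$. The values of $\Phi_2$
and $\Phi_3$ have the form $\ip{P(fg)}{g'g''}$ with $g,g',g''\in U$. So
both forms vanish if $fU$ is invariant under $P$, which we now prove.

Suppose that $fg=0$ for some non-zero $g\in U$. Then $f$ is supported on
exactly two states. Every function orthogonal to $f$ takes equal values at
those states. Thus $fU\subseteq\real f$, and $fU$ is invariant.

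Otherwise $\dim fU=2$, and the products of two elements of $U$ span a
space of dimension at most two. For a basis $g,h$ of $U$, some non-zero
binary quadratic form therefore vanishes at all the points $(g(x),h(x))$.
These points span $\real^2$, so the form is a product of two independent
linear forms. After a change of basis we have $gh=0$. The supports of $g$
and $h$ are then complementary pairs of states. Being orthogonal to both,
$f$ is constant on each pair. Hence $fU=U$, which is invariant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:noncomm}]
Suppose that $C_2\cap C_3=\emptyset$, and let $t$ be given by
Lemma~\ref{lem:weak} with $Z=\M$. As $P_5\to I$, the distributions on
$T_2$ and $T_3$ have the same limit. Hence
\[
t^T\mu_{T_2,(P_1,P_2,P_3,P_4,I)}=0
\]
for all $P_1,\dots,P_4\in\M$, and by linearity for all
$P_1,\dots,P_4\in V$. When $P_i=[g_i]\in V$, this equation becomes, by
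\eqref{eq:basic},
\begin{equation}\label{eq:product}
\ip{t}{g_1\otimes\dots\otimes g_4}\cdot\E[g_1g_2g_3g_4]=0,
\end{equation}
where the inner product is weighted by $\pi^{\otimes4}$.

Given summands $S_1,\dots,S_4$, let $g_i=g_i(u_i)$ run along the curves
that make them good. Both factors in \eqref{eq:product} are analytic on a
product of intervals, so one of them vanishes identically there. By
multi-linearity it vanishes on all of $S_1\times\dots\times S_4$. Thus
either the component of $t$ in $S_1\otimes\dots\otimes S_4$ is zero, or
Lemma~\ref{lem:blocks} applies. In the second case, \eqref{eq:basic} and
the invariance of the $S_i$ show that this component takes equal values on
$\mu_{T_2,\vec P}$ and $\mu_{T_3,\vec P}$.

Summing over the components gives
$0\le t^T\mu_{T_2,\vec P}=t^T\mu_{T_3,\vec P}\le0$ for all
$\vec P\in\M^5$. So $t$ vanishes on $C_2\cup C_3$, contrary to its choice.
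\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the matrices commute and that (A), (B) or (C) holds. There is
a linear test by Proposition~\ref{pro:comm}, and no non-identifiable
mixture by Observation~\ref{obs:quartets}. In every other case,
Propositions~\ref{pro:comm} and~\ref{pro:noncomm} give a point of
$C_2\cap C_3$. It is a non-identifiable mixture, and it excludes a linear
test.
\end{proof}

\section{Linear Tests and Non-identifiability in Specific Models}
\label{sec:examples}

Here we prove Theorem~\ref{thm:examples}.

\subsection{Three states, Tamura--Nei and K3}

On three states, (B) and (C) are impossible, and (A) says that each rate
matrix is scalar on $W$. This gives Part~1.

For Part~2, note that (C) fails at an equal-input matrix. Indeed (C)
forces $\E[f^2gh]=0$, and both functions in \eqref{eq:pair} are then zero
at that matrix. To interpret (B), write $R(x,y)=S_{xy}\pi(y)$ for
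$x\ne y$, with $S$ symmetric. The mean-zero functions supported on
$\{1,2\}$ and on $\{3,4\}$ are both eigenvectors of $R$ exactly when
$S_{13}=S_{14}=S_{23}=S_{24}$. These equations define the Tamura--Nei
model. On four states, either of (A) and (B) provides a full common
eigenbasis, so the matrices commute. Theorem~\ref{thm:main} now gives
Part~2.

The K3 rate matrix has the three non-trivial characters of the Klein group
as eigenvectors. Their eigenvalues are $-2(\alpha+\beta)$,
$-2(\alpha+\gamma)$ and $-2(\beta+\gamma)$. So (A) holds exactly when two
rates agree. Otherwise these characters are, up to scale, the only
eigenvectors in $W$. They have no zeros, so (B) fails. For any ordering
$f,g,h$ of them,
\[
\ip{f^2}{P(gh)}=\ip{\one}{Pf}=0,\qquad \ip{fg}{P(fh)}=\ip h{Pg}=0,
\]
so (C) fails. This proves Part~3.

\subsection{Almost every rate matrix}

Suppose that $R$ has distinct eigenvalues, and that $E_a\ne0$ whenever $a$
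has no entry $0$ and no entry occurring three or more times. By
Lemma~\ref{lem:trivial}, no index separates $\M_R$. So $\M_R$ has a
non-identifiable mixture by Theorem~\ref{thm:closed}.

Each such $E_a$ is an analytic function on the manifold of orthonormal
bases of $W$. We check that it is not identically zero. Let $h_k\in W$ be
a unit vector supported on the first $k+1$ states and equal to a constant
$\kappa_k\ne0$ on the first $k$. These vectors are orthonormal. Whenever
the vectors involved exist,
\[
\E[h_1^2h_2^2]=\kappa_2^2,\qquad
\E[h_1^2h_2h_3]=\kappa_2\kappa_3,\qquad
\E\Big[\frac{h_1+h_3}{\sqrt2}\,\frac{h_1-h_3}{\sqrt2}\,h_2h_4\Big]
=\frac{\kappa_2\kappa_4}{2}.
\]
Up to renumbering, this covers all the indices in question.

The manifold has two components, exchanged by changing the sign of a basis
vector, which preserves $|E_a|$. So $E_a$ vanishes only on a null set of
bases. The map from a basis and $q-1$ eigenvalues to an element of
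$\Sym(W)$ is a smooth surjection between manifolds of equal dimension, and
it takes null sets to null sets. This proves Part~4.

\subsection{A linear test without linear topology invariants}

Let $\pi=(4,6,15,5)/30$ and
\[
R=\frac1{30}\begin{pmatrix}
-182&42&60&80\\ 28&-168&135&5\\ 16&54&-105&35\\ 64&6&105&-175
\end{pmatrix}.
\]
This matrix is reversible with respect to $\pi$. It has the eigenvectors
\[
f=(3,-2,1,-3),\qquad g=(3,-2,-1,3),\qquad h=(2,2,-1,-1),
\]
with eigenvalues $-9$, $-5$ and $-7$. We have $gh=(3f+g)/2$ and
$fh=(f+3g)/2$. Also $\E[f^3]=\E[fg^2]=-2$ and $\E[f^2g]=6$. For
$P=\exp(sR)$ it follows that
\begin{equation}\label{eq:ex}
\ip{f^2}{P(gh)}=-\ip{fg}{P(fh)}=3(e^{-5s}-e^{-9s})>0.
\end{equation}
So (C) holds, and \eqref{eq:testC} is a linear test.

The functions $m_a$ of the four pendant lengths are linearly independent.
Hence $\sum_a\sigma_at_a$ vanishes on $C_j$ if and only if $\sigma_a=0$
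for every $a$ such that $\Phi_j(\,\cdot\,;f_{a_1},\dots,f_{a_4})$ is not
identically zero on $\M_R$. It suffices to show that, for each $a$, these
three functions are all zero or all non-zero.

If $E_a\ne0$, all three are non-zero. If $E_a=0$ and $a$ has an entry $0$,
all are zero by Lemma~\ref{lem:trivial}. If an entry occurs at least three
times, the three functions coincide. The moments $\E[f^2g^2]$,
$\E[f^2h^2]$ and $\E[g^2h^2]$ are positive, while $\E[g^2fh]=8$ and
$\E[h^2fg]=6$. This leaves only the rearrangements of $(f,f,g,h)$, for
which all three functions are non-zero by \eqref{eq:ex}. This proves
Part~5 and completes the proof of Theorem~\ref{thm:examples}.

\section{Failure of Duality on Five or More States}\label{sec:five}

Step~3 in the proof of Proposition~\ref{pro:comm} used the fact that a sum
of three exponentials cannot have a zero at $0$ and a double zero
elsewhere. A sum of four can. We construct a model in which this happens
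by prescribing the multiplication table of its eigenvectors.

\subsection{The eigenvectors}

Define vectors $v_{ij}=v_{ji}\in\real^4$ by
\[
\begin{array}{ll}
v_{11}=(-5,-\frac72,4,-2),\qquad & v_{12}=(-\frac72,\frac52,1,1),\\[2pt]
v_{22}=(\frac52,0,5,-1), & v_{13}=(4,1,1,0),\\[2pt]
v_{33}=(1,4,\frac{13}2,0), & v_{14}=(-2,1,0,1),\\[2pt]
v_{44}=(1,-2,0,\frac72), & v_{23}=(1,5,4,2),\\[2pt]
v_{34}=(0,2,0,0), & v_{24}=(1,-1,2,-2).
\end{array}
\]
By inspection, the coordinate $v_{ij}(k)$ is symmetric in $i,j,k$. The
numbers
\[
N_{ijkl}=11\,\delta_{ij}\delta_{kl}+v_{ij}\cdot v_{kl}
\]
are symmetric in all four subscripts. This is automatic when three
subscripts agree. For the other nineteen multisets, every way of pairing
the subscripts gives the value below.
\[
\begin{array}{cr|cr|cr|cr}
ijkl&N&ijkl&N&ijkl&N&ijkl&N\\\hline
1122&41/2&3344&4&2214&-6&4412&-5\\
1133&18&1123&-21/2&2234&0&4413&2\\
1144&6&1124&21/2&3312&13&4423&-2\\
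2233&46&1134&-7&3314&2&1234&5\\
2244&10&2213&15&3324&10&&
\end{array}
\]
For example, $v_{22}\cdot v_{34}=0$ and $v_{23}\cdot v_{24}=1-5+8-4=0$.
This is the only zero in the table.

\begin{lemma}\label{lem:basis}
For every $q\ge5$ there are a positive distribution $\pi$ on $q$ states
and an orthogonal basis $f_0=\one,f_1,\dots,f_{q-1}$ with the following
properties.
\begin{enumerate}
\item For $1\le i,j\le4$,
\begin{equation}\label{eq:table}
f_if_j=11\,\delta_{ij}\one+\sum_{k=1}^4v_{ij}(k)f_k.
\end{equation}
\item At some state, none of the $f_k$ vanishes.
\item If $E_a=0$ and $a$ is not a rearrangement of $(2,2,3,4)$, then
$\varphi_a(P)=\psi_a(P)$ for every $P$ that is diagonal in this basis.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=5$. On a real vector space with basis $\one,f_1,\dots,f_4$, define
a commutative product with unit $\one$ by \eqref{eq:table}. Let $\E$ be
the coefficient of $\one$. Then $\E[xy]$ is an inner product for which the
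basis is orthogonal. The symmetry of $v_{ij}(k)$ shows that $\E[(xy)z]$ is
symmetric in $x,y,z$. Since $\E[(f_if_j)(f_kf_l)]=11N_{ijkl}$, the
expression $\E[(xy)(zw)]$ is symmetric in $x,y,z,w$. Therefore
\[
\E[((xy)z)w]=\E[(xy)(zw)]=\E[(yz)(xw)]=\E[((yz)x)w]
\]
for all $w$, and the product is associative.

The operators of multiplication are thus self-adjoint and commute.
Diagonalizing them simultaneously gives an injective homomorphism into
$\real^5$ with its pointwise product. By dimension it is an isomorphism,
so we may regard the $f_k$ as functions on five states. If $e_x$ is the
indicator of the state $x$, put $\pi(x)=\E[e_x]=\E[e_x^2]>0$. Then $\pi$
is a distribution and $\E$ is expectation under $\pi$. Property~2 holds
because $\E[f_1f_2f_3f_4]=55\ne0$. Property~3 follows from the table and
parts (i) and (ii) of Lemma~\ref{lem:trivial}.

To pass from $q$ to $q+1$, take a state $x$ as in Property~2 and split it
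into two states of equal mass. Extend each old function by giving it its
value at $x$ on both. Let $f_q$ be $1$ and $-1$ on the two new states and
$0$ elsewhere. Properties~1 and~2 persist. The old functions keep their
products and expectations, so Property~3 persists for indices that do not
involve $q$.

For $i<q$ we have $f_if_q=f_i(x)f_q$. If $q$ occurs once in $a$, then
$\varphi_a(P)$ and $\psi_a(P)$ are inner products of a multiple of $f_q$
with an old function, so both are zero. If $q$ occurs twice, then
$E_a=f_i(x)f_j(x)\ip{f_q}{f_q}\ne0$, where $i,j$ are the other entries. If
it occurs more often, Lemma~\ref{lem:trivial}(i) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:five}}

Take the basis of Lemma~\ref{lem:basis}. Define $R\one=0$ and
$Rf_k=-(L+k)f_k$ for $k\ge1$. This matrix is self-adjoint, and for
$x\ne y$,
\[
R(x,y)=\pi(y)\Big(L-\sum_{k=1}^{q-1}\frac{k\,f_k(x)f_k(y)}{\ip{f_k}{f_k}}\Big).
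\]
Fix $L>0$ large enough that these entries are positive. Then $R$ is a rate
matrix with distinct eigenvalues. For $P=\exp(sR)$ and
$z=e^{-s}\in(0,1)$, we have $\chi_k(P)=z^{L+k}$ when $k\ge1$. Let $P_*$ be
the matrix with $z=1/2$.

\medskip\noindent\emph{There is no non-identifiable mixture.}
For $a=(2,3,2,4)$, equation \eqref{eq:table} gives $\varphi_a(P)=0$ and
\[
\psi_a(P)=11z^{L+1}(1-5z+8z^2-4z^3)=11z^{L+1}(1-z)(1-2z)^2.
\]
So $a$ separates every nonempty subset of $\M_R$ other than $\{P_*\}$. For
$b=(1,2,1,4)$ we find
\begin{align*}
\varphi_b(P_*)&=\ip{f_1^2}{P_*(f_2f_4)}=11\cdot2^{-L-4}\,(-40+14+16+4)<0,\\
\psi_b(P_*)&=\ip{f_1f_2}{P_*(f_1f_4)}=11\cdot2^{-L-4}\,(56+10+0+1)>0.
\end{align*}
So $b$ separates $\{P_*\}$. By Theorem~\ref{thm:closed}, $\M_R$ has no
non-identifiable mixture.

\medskip\noindent\emph{There is no linear test.}
Suppose that $t=\sum_a\sigma_at_a$ is one. Letting $P_5\to I$ in
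\eqref{eq:coord} gives $\sum_a\sigma_aE_am_a=0$ for all pendant lengths.
The $m_a$ are linearly independent functions of those lengths. Hence
$E_a=0$ whenever $\sigma_a\ne0$.

For each such $a$ we have $\varphi_a(P_*)=\psi_a(P_*)$. If $a$ is a
rearrangement of $(2,2,3,4)$, each side is either
$\ip{f_2^2}{P_*(f_3f_4)}$ or $\ip{f_2f_3}{P_*(f_2f_4)}$, and we saw above
that both are zero. Otherwise the equality is Property~3 of
Lemma~\ref{lem:basis}. By \eqref{eq:coord},
\[
t^T\mu_{T_2,\vec P}=t^T\mu_{T_3,\vec P}\qquad\text{whenever }P_5=P_*.
\]
The left side should be positive and the right side negative, a
contradiction. \qed

\end{document}
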